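# Minimax Rates for Nonstationary Regression under Mixing Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax excess risk of square-loss prediction from drifting and dependent data. The result covers every nontrivial bounded hypothesis class, every drift envelope, and every pair of budgets for the $\beta$-mixing coefficients and the maximal correlations, provided the $\beta$-budget tends to zero. The risk is an explicit function of these quantities and the fat-shattering dimension. The least favorable process repeats occasional observations at random later times, and an optimal estimator runs one trimmed tournament per scale.

If the maximal correlations are summable, every class keeps its iid rate, however slowly the $\beta$-coefficients decay. Weighted empirical risk minimization does not share this property: for every deterministic weight vector it loses a power of the sample size, already in VC dimension one. For polynomial budgets we obtain the full phase diagram, which has three regimes.

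## 1 Introduction

Prediction from a time series faces two obstacles. Old observations may describe a distribution that is no longer current, and recent observations may largely repeat one another. We ask how small the excess risk at time $n+1$ can be made, by any method, when only upper bounds on drift and dependence are available.

The standard method for data $X_t=(Z_t,Y_t)$ is weighted empirical risk minimization (ERM),

$$\hat h_w\in\operatorname*{arg\,min}_{h\in\mathcal H}\sum_{t=1}^n w_t\,(Y_t-h(Z_t))^2 .$$

Brock and Nagler (2026a) split its excess risk into a learning error and a drift error. Dependence enters their bound through the sum $K_\rho$ of the maximal correlations and through a block length $m_\beta$ determined by the $\beta$-mixing coefficients. For uniform weights and a class of complexity $d$, the bound reads, up to logarithms,

$$\text{learning error}\ \lesssim\ (K_\rho+m_\beta)\,\frac dn .$$

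Under polynomial mixing, $m_\beta$ is a power of $n$. They move it into a higher-order term when the $L_2$ and supremum norms are comparable on the class. They also point out that generic lower bounds are missing, and that the worst dependence structure within a given budget is unknown.

This article identifies that structure and the resulting minimax risk. In the situation above, the answer is

$$\frac dn\sum_{i<m}\rho(i),\qquad m=\min\Big\{m':\frac n{m'}\,\beta(m')\le d\Big\}.$$

Thus the $\beta$-coefficients only decide where the sum of correlations is cut off. The additive block length is a cost of using ERM.

### Contributions

**The minimax risk.** Theorem 3.1 gives upper and lower bounds that match up to logarithms, for general classes, budgets and drift envelopes. In particular:

- *No norm comparison:* the upper bound needs no convexity, small-ball or norm-equivalence condition.
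- *Slow mixing:* neither budget has to be summable.
- *Class-by-class optimality:* the lower bound is proved for the given class, and its processes are strictly stationary when there is no drift.

**Suboptimality of weighted ERM.** Suppose both coefficients decay like $i^{-b}$. Theorem 3.4 exhibits a class of VC dimension one on which ERM has risk at least of order $n^{-b/(1+b)}$ for every weight vector. The minimax risk on this class is $n^{-\min\{1,\,2b/(1+b)\}}$ up to logarithms.

**A phase diagram.** Section 5 evaluates the risk for polynomial budgets and nonparametric classes. It gives the exact condition under which the iid exponent survives, and the optimal rates under smooth drift and structural breaks.

### Related work

The closest works are those of Brock and Nagler (2026a,b). The first contains a lower bound for Gaussian mean estimation with observations repeated in fixed blocks. Hanneke and Yang (2019) also ask for lower bounds under nonstationary mixing.

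For stationary data, Deb and Mukherjee (2024) bound the risk of ERM under joint $\beta$- and $\rho$-mixing, including long-range dependence. Rates of iid order are known for linear sieves (Baraud et al., 2001), for martingale noise with hypercontractive classes (Ziemann and Tu, 2022), and for weakly sub-Gaussian classes (Ziemann et al., 2024). Matching lower bounds exist in specific models, such as Gaussian errors independent of an iid design (Yang, 2001) and linear regression along a Markov chain (Nagaraj et al., 2020). None of these results characterizes the minimax risk of a general class under the two budgets.

Robust estimators have been applied to mixing data by Lerasle and Oliveira (2011), Lecestre (2023), and Lovas and Tukora (2026). Our estimator combines several known devices:

- tournaments and their min-max form (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020);
- trimmed means (Lugosi and Mendelson, 2021; Oliveira and Resende, 2023);
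- nets built from a pilot sample (Rakhlin et al., 2017);
- intersection of confidence intervals (Goldenshluger and Nemirovski, 1997).

The lower bound uses the method of Assouad (1983), the rare-point design of Ehrenfeucht et al. (1989), and a counting argument of Alon et al. (1997). The new elements are the rate formula, the process that attains it, and the use of a different block length at each scale.

## 2 Setup and notation

Let $X_t=(Z_t,Y_t)\in\mathcal Z\times[-2,2]$ for $t=1,\dots,n+1$, where $\mathcal Z$ is a standard Borel space and $n\ge3$. Write $Q_t$ for the law of $Z_t$, set $Q=Q_{n+1}$, and let $\|\cdot\|$ be the norm of $L_2(Q)$. The regression function at time $t$ is $h_t^*(z)=\mathbb E[Y_t\mid Z_t=z]$.

As in Brock and Nagler (2026a), a predictor $h$ is evaluated on a fresh draw from the law of $X_{n+1}$. Its excess risk is then $\|h-h_{n+1}^*\|^2$.

**Definition 2.1 ($\beta$-mixing).** For $i\ge1$, $\beta(i)$ is the supremum over $t$ of the total variation distance between the joint law of $(X_j)_{j\le t}$ and $(X_j)_{j\ge t+i}$ and the product of their laws.

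**Definition 2.2 (maximal correlation).** For $i\ge1$, $\rho(i)=\sup_{t,f,g}|\operatorname{Corr}(f(X_t),g(X_{t+i}))|$.

Definition 2.2 involves only pairs of observations, again following Brock and Nagler. A *pair of budgets* consists of nonincreasing sequences $\bar\beta,\bar\rho:\mathbb N_0\to[0,1]$ with $\bar\beta(0)=\bar\rho(0)=1$ and $\bar\beta(i)\to0$. The choice $\bar\rho\equiv1$ is allowed. A *drift envelope* is a nondecreasing map $\omega:\{1,\dots,n\}\to[0,2]$.

The class $\mathcal H$ consists of measurable functions $\mathcal Z\to[-1,1]$. We take it countable to avoid measurability questions. A class that is separable in the supremum norm can be replaced by a dense subclass.

**Definition 2.3 (fat-shattering dimension).** $d(\gamma)$ is the supremum of all $D$ for which there are points $z_1,\dots,z_D$ and levels $c_1,\dots,c_D$ with the following property. For each $\sigma\in\{\pm1\}^D$, some $h\in\mathcal H$ satisfies $\sigma_i(h(z_i)-c_i)\ge\gamma$ for all $i$.

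A family of functions is *$\gamma$-separated* on a set of points if any two members differ by more than $\gamma$ at one of the points. Let $\mathrm{Ent}(\gamma)$ be the logarithm of the largest size of a subfamily of $\mathcal H$ that is $\gamma$-separated on some set of at most $n$ points. This number is finite. A maximal $\gamma$-separated subfamily approximates every $h\in\mathcal H$ to within $\gamma$ on those points.

## 3 Minimax rates for the excess risk

### 3.1 Assumptions

The first three assumptions describe the process.

- **(A1)** $\beta(i)\le\bar\beta(i)$ and $\rho(i)\le\bar\rho(i)$ for all $i\ge1$.
- **(A2)** $C_{\mathcal P}^{-1}Q\le Q_t\le C_{\mathcal P}Q$ for all $t$, where $C_{\mathcal P}\ge1$ is a fixed constant.
- **(A3)** $h_t^*\in\mathcal H$ for all $t$, and $\|h^*_{n+1-j}-h^*_{n+1}\|\le\omega(j)$ for $1\le j\le n$.

Assumption (A2) makes past covariates informative about current ones. Our lower bounds use identical covariate laws. The last assumption concerns the class.

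- **(A4)** There are $h,h'\in\mathcal H$ and $z_0,z_1\in\mathcal Z$ with $h(z_0)=h'(z_0)$ and $\gamma_0:=|h(z_1)-h'(z_1)|>0$.

This excludes classes, such as the constant functions, in which no two distinct hypotheses ever agree. Define the mixing time

$$\tau=\min\{i\ge1:\bar\beta(i)\le10^{-5}C_{\mathcal P}^{-2}\}.$$

### 3.2 Main result

The minimax risk $\mathcal M_n$ is the infimum of all $r$ for which some estimator $\hat h$, computed from $X_1,\dots,X_n$, satisfies

$$\mathbb P\big(\|\hat h-h^*_{n+1}\|^2>r\big)\le\tfrac14$$

for every process obeying (A1)–(A3).

For $\ell\in\mathbb N$, write $\rho_\ell=\bar\rho(\ell-1)$ and $\beta_\ell=\bar\beta(\ell-1)$. For $\gamma>0$ and $y\in[0,\infty]$, define

$$\varphi(\gamma,y)=\sup_{\ell\ge1}\ \min\Big\{\gamma^2,\ \rho_\ell\,x_\ell,\ \gamma\sqrt{\beta_\ell\,x_\ell}\Big\},\qquad x_\ell=\min\{\ell y,\beta_\ell\},\tag{1}$$

and set

$$\Phi(s)=\sup_{0<\gamma\le1}\varphi\Big(\gamma,\frac{d(\gamma)}s\Big),\qquad \Psi_n=\min_{1\le s\le n}\Big\{\underbrace{\Phi(s)}_{\text{learning}}+\underbrace{\omega(s)^2}_{\text{drift}}\Big\}.\tag{2}$$

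**Theorem 3.1.** *For every class satisfying (A4), every pair of budgets and every drift envelope,*

$$\frac{c\,\Psi_n}{\log^3n}\ \le\ \mathcal M_n\ \le\ C\,\Psi_n\log^5n .$$

*The constant $c>0$ depends only on $\gamma_0$, and $C$ depends only on $\gamma_0$, $C_{\mathcal P}$ and $\tau$.*

In these formulas, $s$ is a window length, $\gamma$ is the height of a perturbation of the regression function, and $\ell$ is the time span of the dependence. The quantity $x_\ell$ is the fraction of the window covered by $d(\gamma)$ stretches of length $\ell$, capped by the $\beta$-budget.

**Proof idea.** The proof is given in Appendix B. It has two parts.

*Thinned repetition.* Occasionally an observation is stored. During the next $\ell$ steps it is output with a fixed probability at each step, and all other outputs are independent background noise. The $\beta$-budget limits how often something is stored. The $\rho$-budget limits how visible the repetitions are. We place the information about the regression function in the stored observations, so their number is the effective sample size.

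*Trimming at each scale.* A coupling argument usually asks that all blocks agree with their independent copies. At scale $\gamma$, we allow about $\mathrm{Ent}(\gamma)$ disagreements and trim that many block sums. Only the variance of a block sum then matters. Finer scales tolerate more disagreements, so they use shorter blocks and accumulate less correlation.

### 3.3 Explicit rate functions

Write $A\approx B$ if the two sides agree up to constants and powers of $\log n$.

**Corollary 3.2 (summable correlations).** *If $K_\rho=1+2\sum_{i\ge1}\bar\rho(i)$ is finite, then*

$$\Phi_0(s)\le\Phi(s)\le K_\rho\,\Phi_0(s),\qquad \Phi_0(s)=\sup_{0<\gamma\le1}\min\{\gamma^2,d(\gamma)/s\}.$$

*Hence, under (A4), $\mathcal M_n$ agrees with the minimax risk for independent observations up to constants and powers of $\log n$.*

The corollary imposes no rate on $\bar\beta$. It applies, for example, when $\bar\beta$ decays logarithmically.

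**Corollary 3.3 (finite dimension).** *Assume (A4), $\omega\equiv0$, and $\sup_\gamma d(\gamma)=d(1/2)=d\le n$, as for a $\{0,1\}$-valued class of VC dimension $d$. Then*

$$\mathcal M_n\approx\frac dn\sum_{i=0}^{m-1}\bar\rho(i),\qquad m=\min\Big\{m'\ge1:\frac n{m'}\,\bar\beta(m')\le d\Big\}.$$

### 3.4 Lower bound for weighted ERM

**Theorem 3.4.** *Let $\mathcal Z=\mathbb N$, $\mathcal H=\{\mathbf 1_{\{z\}}:z\in\mathbb N\}$, and $\bar\beta(i)=\bar\rho(i)=(1+i)^{-b}$ with $b>0$. For every $w\in\mathbb R^n$ with $\sum_tw_t=1$, there is a process with identical marginals, satisfying (A1)–(A3) with $\omega\equiv0$, for which*

$$\mathbb P\big(\|\hat h_w-h^*_{n+1}\|^2\ge c\,n^{-b/(1+b)}\big)>\tfrac13 .$$

*Here $c>0$ is a numerical constant. In contrast, $\mathcal M_n\approx n^{-\min\{1,\,2b/(1+b)\}}$.*

For $b>1$, the exponent $b/(1+b)$ is the one that Brock and Nagler (2026a) obtain without their norm condition. That exponent is therefore sharp for weighted ERM, although the minimax rate is $1/n$. Subsampling and negative weights are covered by the theorem and do not close the gap. For $b\le1$, the lower bound for ERM is the square root of the minimax rate.

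## 4 Fast rates by trimmed tournaments

The estimator uses a window length $s\le n$, an odd number $R$ of repetitions and a number $J$ of scales. Put $v=\lfloor s/(2R)\rfloor$ and $\gamma_j=2^{-j}$. For a scale $\gamma$, define

$$k=k(\gamma)=\lceil2\,\mathrm{Ent}(\gamma)\rceil+12,\qquad m=\min\{i\ge1:50\,v\bar\beta(i)\le ik\},\qquad N=\Big\lfloor\frac v{4m}\Big\rfloor .$$

For $x\in\mathbb R^N$, let $T_k(x)$ be the sum of the coordinates left after deleting the $k$ largest and the $k$ smallest.

**Step 1: one tournament.** From a stretch of $v$ consecutive observations, extract $2N$ blocks of length $m$, separated by gaps of length $m$. Call the first $N$ *pilot blocks* and the others *test blocks*. Going through $\mathcal H$ in a fixed order, select a maximal subfamily $\mathcal G$ that is $\gamma$-separated on the pilot covariates. For $g,g'\in\mathcal G$, define the score

$$f_{g,g'}(z,y)=\operatorname{sign}\big(g'(z)-g(z)\big)\,\mathbf 1\{|g'(z)-g(z)|>10\gamma\}\Big(y-\frac{g(z)+g'(z)}2\Big).$$

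Sum the score over each test block, and let $T(g,g')$ be $T_k$ applied to these $N$ sums. Return

$$\hat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \max_{g'\in\mathcal G}T(g,g').$$

**Step 2: repetition.** Place $R$ stretches of length $v$ among the last $s$ observations, separated by gaps of length $v$. For each $j\le J$, run Step 1 at scale $\gamma_j$ on every stretch. Let $\hat g_j$ be the pointwise median of the $R$ results.

**Step 3: combining scales.** Let $j(z)$ be the largest $j\le J$ for which the intervals $[\hat g_i(z)-13\gamma_i,\ \hat g_i(z)+13\gamma_i]$, $i\le j$, have a common point. Set $\hat h(z)=\hat g_{j(z)}(z)$.

The procedure does not use $\bar\rho$. To state its guarantee, let $\varepsilon(\gamma)$ be the unique positive solution of

$$\varepsilon=\frac kv\sum_{i=0}^{m-1}\min\Big\{\bar\rho(i),\ \frac{\gamma^2\bar\beta(i)}{\varepsilon}\Big\}.\tag{3}$$

**Theorem 4.1.** *Assume (A1), (A2), $J\ge1$ and*

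$$v\ge128\,C_{\mathcal P}^2\,\tau\,k(\gamma_J).\tag{4}$$

*For every $\bar h\in\mathcal H$, with probability at least $1-Je^{-R/50}-10\bar\beta(v)$,*

$$\|\hat h-\bar h\|^2\ \lesssim\ \gamma_J^2+\sum_{j=1}^J\min\{\gamma_j^2,\varepsilon(\gamma_j)\}+\frac1s\sum_{t=n-s+1}^n\|h_t^*-\bar h\|^2 .$$

*The implied constant depends only on $C_{\mathcal P}$.*

The theorem does not require $h_t^*\in\mathcal H$, so its last term accounts for both drift and approximation. The mixing time enters only through (4).

## 5 Excess risk in selected applications

**Models.** Let $\bar\rho(i)=(1+i)^{-a}$ and $\bar\beta(i)=(1+i)^{-b}$, with $a\ge0$ and $b>0$. Assume (A4) and $d(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$, with $p\ge0$. Classes of fixed finite pseudo-dimension have $p=0$. Hölder balls of smoothness $\alpha$ on $[0,1]^q$ have $p=q/\alpha$.

**Corollary 5.1.** *In this setting $\Phi(s)\asymp s^{-1/\zeta}$, where*

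$$\zeta=\max\Big\{1+\frac p2,\quad \frac{1+b}{b+\max\{a,b\}}+\frac p2,\quad \frac{1+b+p\min\{a,b\}}{a+b}\Big\}.$$

*The iid value $\zeta=1+p/2$ is attained if and only if either $a\ge1$, or $b\ge1$ and $p(b-a)\ge2(1-a)$.*

The three terms correspond to different least favorable problems, listed in Table 1.

**Table 1.** Least favorable height and span at risk level $\varepsilon$.

| Regime | Exponent $\zeta$ | Height $\gamma$ | Span $\ell$ |
|---|---|---|---|
| Independent | $1+p/2$ | $\varepsilon^{1/2}$ | $1$ |
| Dense | $\frac{1+b}{b+\max\{a,b\}}+\frac p2$ | $\varepsilon^{1/2}$ | $\varepsilon^{-1/(b+\max\{a,b\})}$ |
| Sparse ($a<b$) | $\frac{1+b+ap}{a+b}$ | $\varepsilon^{a/(a+b)}$ | $\varepsilon^{-1/(a+b)}$ |

In the sparse regime, the perturbation is tall and sits on a set of small probability. For Lipschitz functions on $[0,1]$, the budgets $(a,b)=(1,1/2)$, $(1/2,1/2)$ and $(1/4,1)$ fall into the three regimes in order. Their rates are $n^{-2/3}$, $n^{-1/2}$ and $n^{-5/9}$.

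**Smooth drift.** If $\omega(j)=\min\{2,\kappa j^\nu\}$ with $0<\kappa\le1$ and $\nu>0$, then

$$\mathcal M_n\approx n^{-1/\zeta}+\kappa^{2/(2\nu\zeta+1)}.$$

**Structural breaks.** If a break of size at most $\Delta\le2$ precedes the last $u\ge1$ observations, then $\omega(j)=\Delta\mathbf 1\{j>u\}$ and

$$\mathcal M_n\approx\min\{u^{-1/\zeta},\ \Delta^2+n^{-1/\zeta}\}.$$

## 6 Discussion

The two mixing coefficients play different roles. Summable maximal correlations preserve the iid rate. When they are not summable, the $\beta$-budget and the geometry of the class determine how much of the correlation can do harm. Weighted ERM pays an additional price because a single repeated observation can decide the minimizer.

The characterization concerns bounded responses and square loss, and it leaves logarithmic gaps. It takes the worst case over covariate laws, so a particular design may be easier. The estimator need not return a member of $\mathcal H$ and is not computationally efficient. Its block lengths use $\bar\beta$, and its best window depends on $\omega$ and $\Phi$. Choosing these from the data is not addressed here.

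### AI use statement

This article, including its proofs, was written by an AI system. It contains no experiments.

## A Preliminary results

### A.1 Coupling and concentration

We use the following lemma of Berbee (1979); see also Rio (2017, Chapter 5). Let $U$ take values in a standard Borel space, let $\mathcal A$ be a $\sigma$-field, and let $\xi$ be uniform and independent of $(\mathcal A,U)$. Then there is a $\sigma(\mathcal A,U,\xi)$-measurable copy $U^*$ of $U$, independent of $\mathcal A$, such that $\mathbb P(U^*\ne U)$ equals the $\beta$-coefficient between $\mathcal A$ and $U$.

**Lemma A.1.** *Assume (A1). Let $U_1,U_2,\dots$ be blocks of observations in time order, separated by gaps of length at least $m$. There are copies $U_j^*$ of $U_j$ such that $U_j^*$ is independent of $(U_i,U_i^*)_{i<j}$ and $\mathbb P(U_j^*\ne U_j)\le\bar\beta(m)$.*

*Proof.* Apply Berbee's lemma to $U_j$ and $\sigma(U_1,\dots,U_{j-1})$, with a fresh uniform variable $\xi_j$ for each $j$. The vector $(\xi_i)_{i<j}$ is independent of the data and $\xi_j$ jointly. Hence $U_j^*$ is independent of $(U_i,\xi_i)_{i<j}$, which determines the earlier copies. ∎

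For a block length $m$ and $\mu\ge0$, put

$$V(\mu)=\sum_{i=0}^{m-1}\min\{\mu\bar\rho(i),\bar\beta(i)\}.$$

The function $V$ is nondecreasing, and $V(\mu)/\mu$ is nonincreasing.

**Lemma A.2.** *Assume (A1) and (A2). If $|f_t(z,y)|\le5\cdot\mathbf 1_A(z)$ and $Q(A)=\mu$, then the sum of $f_t(X_t)$ over $m$ consecutive times has variance at most $100\,C_{\mathcal P}\,mV(\mu)$.*

*Proof.* Each term has variance at most $25C_{\mathcal P}\mu$, so a covariance at lag $i\ge0$ is at most $25C_{\mathcal P}\mu\bar\rho(i)$. The covariance is also the integral of a function bounded by $25$ against the difference of the joint and product laws, so it is at most $50\bar\beta(i)$. Each lag occurs in at most $2m$ ordered pairs. ∎

The trimmed sum $T_k$ is odd and nondecreasing in each coordinate. Lowering one coordinate by $\delta$ lowers it by at most $\delta$.

**Lemma A.3.** *Let $N>2k$. Let $x_1^*,\dots,x_N^*$ be independent, with means $\alpha_j\in[0,\alpha]$ and variances at most $\Lambda^2$. With probability at least $1-2e^{-k/2}$, every $x\in\mathbb R^N$ that differs from $x^*$ in at most $k/2$ coordinates satisfies*

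$$T_k(x)\ge\sum_j\alpha_j-4k\alpha-18\Lambda\sqrt{Nk}.$$

*Proof.* Let $\delta=4\Lambda\sqrt{N/k}$ and $B=\alpha+\delta$, and let $\psi$ be the projection onto $[-B,B]$. We may assume $\Lambda>0$, since the two probabilistic steps below are trivial otherwise.

Chebyshev's inequality gives $\mathbb P(x_j^*<-B)\le k/(16N)$. The number $S$ of such indices therefore satisfies $\mathbb Ee^{2S}\le e^{(e^2-1)k/16}\le e^{k/2}$. Hence $\mathbb P(S>k/2)\le e^{-k/2}$.

Next, $\mathbb E\psi(x_j^*)\ge\alpha_j-\mathbb E(x_j^*-B)_+\ge\alpha_j-\Lambda^2/\delta$, and $\operatorname{Var}\psi(x_j^*)\le\Lambda^2$. By Bernstein's inequality, with probability at least $1-e^{-k/2}$,

$$\sum_j\psi(x_j^*)\ge\sum_j\alpha_j-\tfrac54\Lambda\sqrt{Nk}-kB .$$

When $S\le k/2$, at most $k$ coordinates of $x$ lie below $-B$. Every coordinate retained by $T_k$ is then at least its image under $\psi$, so

$$T_k(x)\ge\sum_j\psi(x_j)-2kB\ge\sum_j\psi(x_j^*)-3kB .$$

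Combining the two displays proves the claim. ∎

### A.2 Hypothesis discretization

The next lemma is the counting argument of Alon et al. (1997), in a form that serves both bounds. For $0<\eta\le1$, partition $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$, called cells.

A *frame* of order $D$ is a set of $D$ triples $(z_i,I_i^-,I_i^+)$, where the points $z_i$ are distinct and the cell $I_i^+$ lies above the cell $I_i^-$. Its *gaps* are the distances between $I_i^-$ and $I_i^+$. A family *realizes* the frame if, for every $\sigma\in\{\pm\}^D$, some member $h$ has $h(z_i)\in I_i^{\sigma_i}$ for all $i$.

**Lemma A.4.** *Let $\gamma>2\eta$, and let a nonempty family $\mathcal F\subset\mathcal H$ be $\gamma$-separated on a set of at most $n$ points. Then $\mathcal F$ realizes a frame on these points whose gaps are at least $\gamma-2\eta$ and whose order $D$ satisfies $\log|\mathcal F|\lesssim(D+1)\log^2(en/\eta)$.*

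*Proof.* Consider only triples on the given points with gap at least $\gamma-2\eta$. There are at most $K=9n/\eta^2$ of them. Let $t(\mathcal F)$ count the realized frames, including the empty frame. We show by induction that $|\mathcal F|\ge(3K)^r$ implies $t(\mathcal F)\ge2^r$. The case $r=0$ is clear.

For $r\ge1$, form at least $|\mathcal F|/3$ disjoint pairs of members. By separation, each pair determines a triple. At least $(3K)^{r-1}$ pairs share the same triple $(z,I^-,I^+)$. Let $\mathcal F^\pm=\{h\in\mathcal F:h(z)\in I^\pm\}$.

No frame realized by $\mathcal F^+$ or $\mathcal F^-$ involves $z$. A frame realized by both can be extended by $(z,I^-,I^+)$ to a frame realized by $\mathcal F$. Thus $t(\mathcal F)\ge t(\mathcal F^+)+t(\mathcal F^-)\ge2^r$.

If $D$ is the largest realized order, then $t(\mathcal F)\le(K+1)^D$. Therefore $\lfloor\log|\mathcal F|/\log(3K)\rfloor\le D\log_2(K+1)$. ∎

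With $\eta=\gamma/4$, the gaps are at least $\gamma/2$, so $D\le d(\gamma/4)$. For $\gamma\le1$ this yields

$$\mathrm{Ent}(\gamma)\lesssim\big(1+d(\gamma/4)\big)\log^2(en/\gamma).\tag{5}$$

### A.3 Properties of the rate function

The function $\varphi$ is nondecreasing in both arguments. Inspection of (1), using $\ell=1$ for the second inequality, gives

$$\varphi(u\gamma,u'y)\le u^2u'\,\varphi(\gamma,y)\quad(u,u'\ge1),\qquad\varphi(\gamma,y)\ge\min\{\gamma^2,y,1\}.\tag{6}$$

Under (A4) we have $d(\gamma_0/2)\ge1$. Hence

$$\Phi(s)\ge\frac{\gamma_0^2}4\,\varphi(1,1/s)\ge\frac{\gamma_0^2}{4s},\qquad\Phi(s+1)\ge\frac{\Phi(s)}2 .\tag{7}$$

**Lemma A.5.** *If $k\le v$, the solution of (3) satisfies $\min\{\gamma^2,\varepsilon(\gamma)\}\le100\log(em)\,\varphi(\gamma,k/v)$.*

*Proof.* Write $y=k/v$, $\varphi=\varphi(\gamma,y)$ and $\varepsilon=\varepsilon(\gamma)$. We may assume $\varphi<\min\{\gamma^2,\varepsilon\}$. Then, for each $\ell$, either $\rho_\ell x_\ell\le\varphi$ or $\gamma^2\beta_\ell x_\ell\le\varphi^2\le\varepsilon\varphi$.

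Minimality of $m$ gives $\beta_\ell>(\ell-1)y/50$ for $2\le\ell\le m$. Also $\beta_1=1\ge y$. Hence $x_\ell\ge\ell y/100$ for all $\ell\le m$, and

$$\varepsilon\le\sum_{\ell=1}^m\frac{100}\ell\min\Big\{\rho_\ell x_\ell,\frac{\gamma^2\beta_\ell x_\ell}\varepsilon\Big\}\le100\log(em)\,\varphi .\qquad∎$$

## B Proofs of main results

### B.1 Proof of Theorem 4.1

In this subsection, constants depend only on $C_{\mathcal P}$. Fix $\bar h$, a scale $\gamma=\gamma_j$ with $j\le J$, and a stretch $I$ of length $v$.

Since $\mathrm{Ent}$ is nonincreasing, (4) also holds at scale $\gamma$. Thus $m'=\lfloor v/(128C_{\mathcal P}^2k)\rfloor$ is at least $\tau$ and at least $v/(256C_{\mathcal P}^2k)$. It follows that $50v\bar\beta(m')\le m'k$, so $m\le m'$. Consequently,

$$N\ge16\,C_{\mathcal P}^2\,k,\qquad v/8\le Nm\le v/4 .\tag{8}$$

Put $\mu_*=\varepsilon(\gamma)/\gamma^2$. Equation (3) becomes

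$$kV(\mu_*)=v\gamma^2\mu_*^2 .\tag{9}$$

Apply Lemma A.1 to the $2N$ blocks, and call a block *corrupted* if it differs from its copy. The expected number of corrupted blocks is at most $2N\bar\beta(m)\le k/100$. With probability at least $0.98$, at most $k/2$ blocks are corrupted.

We first show that the pilot sample detects large deviations from $\bar h$. A block *meets* a set if one of its covariates lies in that set.

**Lemma B.1.** *Let $C_1=12800\,C_{\mathcal P}^3$ and $\mu_0=C_1\gamma\mu_*$. With probability at least $0.99$, the following holds for all $h\in\mathcal H$. If $Q(|h-\bar h|>3\gamma)>\mu_0$, then more than $k$ of the pilot copies meet $\{|h-\bar h|>\gamma\}$.*

*Proof.* Fix such an $h$, and let $A=\{|h-\bar h|>3\gamma\}$ and $\mu=Q(A)$. Since $V(\mu_0)\le V(C_1\mu_*)\le C_1V(\mu_*)$, equation (9) gives

$$\frac{V(\mu)}{\mu^2}\le\frac{V(\mu_0)}{\mu_0^2}\le\frac v{C_1k}.$$

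Let $S$ be the number of visits to $A$ in one block. Then $\mathbb ES\ge m\mu/C_{\mathcal P}$. By Lemma A.2 and (8),

$$\frac{\mathbb ES^2}{(\mathbb ES)^2}\le1+\frac{100\,C_{\mathcal P}^3\,v}{C_1km}\le\frac N{8k}.$$

By the Cauchy–Schwarz inequality, each block meets $A$ with probability at least $8k/N$.

Draw an independent ghost sample with the law of the $N$ pilot copies. The number of ghost blocks meeting $A$ has mean at least $8k$ and variance at most its mean. It is therefore at least $4k$ with probability at least $1/2$.

It follows that the failure probability in the lemma is at most $2\,\mathbb P(E)$, where $E$ is the following event. For some $h\in\mathcal H$, at most $k$ pilot copies meet $\{|h-\bar h|>\gamma\}$, while at least $4k$ ghost blocks meet $\{|h-\bar h|>3\gamma\}$.

Swapping each copy with its ghost, independently with probability $1/2$, preserves the joint law. Condition on the blocks before swapping. They contain at most $n$ covariates, so $\mathcal H$ has a $\gamma$-cover on them of size at most $e^{\mathrm{Ent}(\gamma)}$. On $E$, some member $\tilde h$ of the cover is such that $\{|\tilde h-\bar h|>2\gamma\}$ is met by at most $k$ copies and at least $4k$ ghosts.

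Fix $\tilde h$, and let $S'$ be the total number of blocks meeting this set. This number does not depend on the swaps. The event requires $S'\ge4k$ and an excess of ghosts over copies of at least $S'-2k\ge S'/2$. The excess is a sum of at most $S'$ independent random signs. By Hoeffding's inequality, the probability is at most $e^{-S'/8}\le e^{-k/2}$. Therefore

$$2\,\mathbb P(E)\le2e^{\mathrm{Ent}(\gamma)-k/2}\le2e^{-6}<0.01 .\qquad∎$$

Write $\Delta_t(\gamma)=\int(|h_t^*-\bar h|-\gamma)_+\,dQ$.

**Lemma B.2.** *With probability at least $0.9$, the output of Step 1 satisfies*

$$\gamma^2\,Q(|\hat g-\bar h|>13\gamma)\lesssim\varepsilon(\gamma)+\frac\gamma v\sum_{t\in I}\Delta_t(\gamma).\tag{10}$$

*Proof.* Let $g^*$ be the first member of $\mathcal G$ that is within $\gamma$ of $\bar h$ on the pilot covariates. Among the pilot copies, only those of corrupted blocks can meet $\{|g^*-\bar h|>\gamma\}$. Hence, with probability at least $0.97$, at most $k/2$ blocks are corrupted and

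$$Q(|g^*-\bar h|>3\gamma)\le\mu_0 .\tag{11}$$

Condition on the actual pilot blocks. This fixes $\mathcal G$ and $g^*$, while the test copies remain independent with their original laws.

For $g\in\mathcal G$, put $u=\operatorname{sign}(g^*-g)\mathbf 1\{|g^*-g|>10\gamma\}$ and $\mu(g)=Q(u\ne0)$. Pointwise,

$$f_{g,g^*}=u(y-h_t^*)+u(h_t^*-g^*)+\tfrac12|u|\,|g^*-g|\ \ge\ f_t^0-e_t,$$

where

$$f_t^0=u(y-h_t^*)+\gamma|u|,\qquad e_t=(|h_t^*-g^*|-4\gamma)_+ .$$

The function $e_t$ does not depend on $g$. It is bounded by $(|h_t^*-\bar h|-\gamma)_++2\cdot\mathbf 1\{|g^*-\bar h|>3\gamma\}$. Let $W$ be the sum of $e_t$ over the test copies. With conditional probability at least $0.99$, $W$ is at most $100$ times its conditional mean. Together with (11) and (A2), this gives

$$W\lesssim\sum_{t\in I}\Delta_t(\gamma)+v\gamma\mu_* .\tag{12}$$

Next, $|f_t^0|\le5|u|$ and $\mathbb Ef_t^0(X_t)=\gamma Q_t(u\ne0)$. The block sums of $f_t^0$ over the test copies therefore have means between $m\gamma\mu(g)/C_{\mathcal P}$ and $C_{\mathcal P}m\gamma\mu(g)$. Lemma A.2 bounds their variances. Apply Lemma A.3 to these sums for every $g\in\mathcal G$. The total failure probability is at most $2e^{\mathrm{Ent}(\gamma)-k/2}<0.01$.

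On corrupted blocks, replace these sums by the observed sums of $f_{g,g^*}$. The vector of observed sums dominates the resulting vector up to a total deficit of at most $W$. Thus, for all $g\in\mathcal G$ and with $\mu=\mu(g)$,

$$T(g,g^*)\ge\frac{Nm\gamma\mu}{C_{\mathcal P}}-4kC_{\mathcal P}m\gamma\mu-180\sqrt{C_{\mathcal P}NmkV(\mu)}-W .$$

By (8), the first two terms add up to at least $v\gamma\mu/(16C_{\mathcal P})$. By (9) and the bound $V(\mu)\le(1+\mu/\mu_*)V(\mu_*)$,

$$\sqrt{NmkV(\mu)}\le v\gamma\sqrt{\mu_*(\mu+\mu_*)}.$$

Young's inequality now gives constants $c_2,C_2>0$ such that

$$T(g,g^*)\ge c_2v\gamma\,\mu(g)-\Gamma\quad\text{for all }g\in\mathcal G,\qquad\Gamma=C_2v\gamma\mu_*+W .$$

Since $T(g,g')=-T(g',g)$, the definition of $\hat g$ yields

$$c_2v\gamma\,\mu(\hat g)-\Gamma\le T(\hat g,g^*)\le\max_gT(\hat g,g)\le\max_gT(g^*,g)\le\Gamma .$$

Finally, $Q(|\hat g-\bar h|>13\gamma)\le\mu(\hat g)+\mu_0$, so (10) follows from (12). The failure probabilities add up to at most $0.05$. ∎

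*Proof of Theorem 4.1.* Apply Lemma A.1 to the $R$ stretches. With probability at least $1-10\bar\beta(v)$, at most $R/10$ of them differ from their independent copies.

Lemma B.2 applies to each copy. At a given scale, Hoeffding's inequality shows that more than $R/5$ copies violate (10) with probability at most $e^{-R/50}$. So, with the probability stated in the theorem, at least $0.7R$ actual stretches satisfy (10) at each scale.

If $|\hat g_j(z)-\bar h(z)|>13\gamma_j$, then the same inequality holds for at least $R/2$ of the outputs at scale $\gamma_j$. At least $R/5$ of these satisfy (10). Integrating over $z$ and using $Rv\ge s/4$, we obtain

$$\gamma_j^2\,Q(|\hat g_j-\bar h|>13\gamma_j)\lesssim\min\{\gamma_j^2,\varepsilon(\gamma_j)\}+\frac{\gamma_j}s\sum_{t=n-s+1}^n\Delta_t(\gamma_j).\tag{13}$$

The minimum may be inserted because the left side is at most $\gamma_j^2$.

Suppose the intervals of Step 3 contain $\bar h(z)$ at scales $1,\dots,i$. Then $j(z)\ge i$, and the intervals at scales $i$ and $j(z)$ intersect. Hence $|\hat h(z)-\bar h(z)|\le39\gamma_i$. This bound also holds for $i=0$ if $39\gamma_i$ is read as $39$. Considering the first scale whose interval misses $\bar h(z)$ gives

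$$(\hat h-\bar h)^2\le78^2\Big(\gamma_J^2+\sum_{j\le J}\gamma_j^2\,\mathbf 1\{|\hat g_j-\bar h|>13\gamma_j\}\Big).$$

Integrate this inequality and apply (13). Since $\sum_j\gamma_j(x-\gamma_j)_+\le2x^2$ for $x\ge0$, we have $\sum_j\gamma_j\Delta_t(\gamma_j)\le2\|h_t^*-\bar h\|^2$, which completes the proof. ∎

### B.2 The least favorable process

A *$(\gamma,D,\eta)$-cube* consists of distinct points $z_0,\dots,z_D$ and hypotheses $h_\sigma\in\mathcal H$, indexed by $\sigma\in\{\pm1\}^D$. With the convention $\sigma_0=1$, they must satisfy, for all $\sigma,\sigma'$ and $0\le i\le D$,

$$|h_\sigma(z_i)-h_{\sigma'}(z_i)|\in\begin{cases}[\gamma,4\gamma],&\sigma_i\ne\sigma_i',\\ [0,\eta],&\sigma_i=\sigma_i'.\end{cases}$$

Assumption (A4) provides a $(\gamma_0,1,0)$-cube.

**Proposition B.3.** *Consider a cube with $1\le D\le n$ and $\eta\le\gamma/(100\sqrt n)$. Let $s\le n$ and $0<\varepsilon\le10^{-5}\varphi(\gamma,D/s)$. There are strictly stationary processes $\mathbb P_\sigma$ satisfying (A1), with a common covariate law and regression functions $h_\sigma$, such that:*

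1. *$\|h_\sigma-h_{\sigma'}\|^2\le16\varepsilon+\eta^2$ for all $\sigma,\sigma'$.*
2. *Every possibly randomized estimator based on $s$ consecutive observations satisfies $\max_\sigma\mathbb P_\sigma(\|\hat h-h_\sigma\|^2\ge\varepsilon/40)>1/3$.*

*Proof.* **Parameters.** Choose $\ell$ attaining at least half of the supremum in (1), and write $x=\min\{\ell D/s,\beta_\ell\}$. Then

$$50000\,\varepsilon\le\min\{\gamma^2,\ \rho_\ell x,\ \gamma\sqrt{\beta_\ell x}\}.\tag{14}$$

Define

$$\mu=\frac\varepsilon{\gamma^2},\qquad r=\min\Big\{1,\ 8\gamma\sqrt{\beta_\ell/x}\Big\},\qquad q=\frac{xr^2}{4000\,\gamma^2},\qquad\lambda=r\mu,\qquad\theta=\frac\lambda q .$$

These parameters satisfy $\lambda\le\mu\le1/2$, $q\le\beta_\ell/2$ and $r\ge\min\{1,8\gamma\}$. Moreover, $\theta=4000\,\varepsilon/(xr)\le1$ by (14), because $xr=\min\{x,8\gamma\sqrt{\beta_\ell x}\}$.

**Marginal law.** All responses take values in $\{\pm2\}$, so their laws are determined by their means. Fix a vertex $\sigma^0$ and put $c_i=h_{\sigma^0}(z_i)$. We define two laws for a single observation.

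- Under the *stored law* $M_\sigma$, the covariate is uniform on $z_1,\dots,z_D$. The response at $z_i$ has mean $c_i+(h_\sigma(z_i)-c_i)/r$.
- Under the *background law* $B_\sigma$, the covariate equals $z_0$ with probability $(1-\mu)/(1-\lambda)$ and is otherwise uniform on $z_1,\dots,z_D$. The response has mean $h_\sigma(z_0)$ at $z_0$ and mean $c_i$ at $z_i$.

The means under $M_\sigma$ are at most $1+4\gamma(1/r-1)\le3/2$ in absolute value, so this law is well defined. The mixture $P_\sigma=\lambda M_\sigma+(1-\lambda)B_\sigma$ gives mass $1-\mu$ to $z_0$ and mass $\mu/D$ to every other $z_i$. Its regression function is $h_\sigma$. Claim 1 follows.

**The process.** Define $\pi$ by $1-(1-\pi)^\ell=q$. Then $\pi\le-\log(1-q)/\ell\le2q/\ell$. Let $(A_t)_{t\in\mathbb Z}$ be iid, where $A_t$ is drawn from $M_\sigma$ with probability $\pi$ and is empty otherwise. Let $S_t$ be the most recent nonempty entry among $A_{t-\ell+1},\dots,A_t$, and let $S_t$ be empty if there is none.

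At each time, independently draw a background observation from $B_\sigma$ and a coin with success probability $\theta$. Set $X_t=S_t$ if $S_t$ is nonempty and the coin succeeds. Otherwise, let $X_t$ be the background observation. This process is strictly stationary with marginal $P_\sigma$.

**The $\beta$-budget.** Both coefficients vanish at lags $i\ge\ell$, so let $1\le i<\ell$. Recompute the observations after time $t$ with all $A_j$, $j\le t$, set to empty. The recomputed future is independent of the past. It differs from the true future with probability at most $q$. Hence $\beta(i)\le2q\le\beta_\ell\le\bar\beta(i)$.

**The $\rho$-budget.** Drop the index $\sigma$. For a function $f$ with $Pf=0$, let $F(S_t)=\mathbb E[f(X_t)\mid S_t]$. Then $F=Bf$ on the empty state, and $F(S_t)=Bf+\theta(f(S_t)-Bf)$ otherwise.

Each atom $(z_i,\pm2)$ with $i\ge1$ has $P$-mass at least $\mu/(4D)$, so $M\le4P/\mu$. Also $B\le2P$. Consequently,

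$$\operatorname{Var}F(S_t)\le q\theta^2M(f-Bf)^2\le\frac{12\,q\theta^2}\mu\,Pf^2=\frac{48000\,\varepsilon}x\,Pf^2\le\rho_\ell\,Pf^2 .$$

The observations are conditionally independent given $(S_t)_t$. The covariance of $f(X_t)$ and $g(X_{t+i})$ therefore equals the covariance of their conditional means. The Cauchy–Schwarz inequality gives $\rho(i)\le\rho_\ell\le\bar\rho(i)$.

**Information.** Two laws on $\{\pm2\}$ with means $u,u'\in[-3/2,3/2]$ have Kullback–Leibler divergence at most $(u-u')^2/(4-u'^2)\le(u-u')^2$.

Let $\sigma$ and $\sigma'$ differ in one coordinate. The $s$ observations are a fixed function of $s+\ell-1$ variables $A_t$, $s$ background observations and $s$ coins. The divergence between the two laws of the observations is thus at most

$$(s+\ell)\,\pi\,\frac{16\gamma^2+D\eta^2}{Dr^2}+s\eta^2\ \le\ \frac{34}{4000}\cdot\frac{x(s+\ell)}{\ell D}+\frac1{2500}\ <\ 0.02 .$$

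Here we used $x\le\min\{\ell D/s,1\}$ and $\gamma\le2$. By Pinsker's inequality, the total variation distance is at most $0.1$.

Let $N_\sigma$ count the indices $i\ge1$ with $|\hat h(z_i)-h_\sigma(z_i)|\ge\gamma/2$. For two vertices differing only at $i$, this inequality holds for at least one of them. Averaging over $\sigma$ gives $2^{-D}\sum_\sigma\mathbb E_\sigma N_\sigma\ge0.45D$.

Since $N_\sigma\le D$, some $\sigma$ has $\mathbb P_\sigma(N_\sigma\ge D/10)\ge0.35/0.9>1/3$. On this event, $\|\hat h-h_\sigma\|^2\ge\mu\gamma^2/40=\varepsilon/40$. ∎

### B.3 Proof of Theorem 3.1

*Upper bound.* Let $s$ attain the minimum in (2), and put $J_0=\lceil\log_2n\rceil$. Let $R$ be the smallest odd integer above $50\log(10J_0)$, and set $y_j=4Rk(\gamma_j)/s$. If $v\ge1$, then $k(\gamma_j)/v\le y_j$. By (5) and (6), for $j\le J_0$,

$$\varphi(\gamma_j,y_j)\lesssim\log^3n\cdot\varphi\Big(\frac{\gamma_j}4,\frac{\max\{1,d(\gamma_j/4)\}}s\Big)\lesssim\Phi(s)\log^3n .\tag{15}$$

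The last step uses (7) when $d(\gamma_j/4)=0$.

Let $J$ be the largest index in $\{1,\dots,J_0\}$ satisfying (4). If there is none, set $J=0$ and $\hat h=0$. We claim that $4^{-J}\lesssim\Phi(s)\log^3n$.

For $J=J_0$, the claim follows from (7). For $J<J_0$, condition (4) fails at $J+1$, so $y_{J+1}\gtrsim1/\tau$. Then (6) gives $4^{-J}\lesssim\tau\,\varphi(\gamma_{J+1},y_{J+1})$, and (15) applies.

If $J=0$, the risk is at most $1=4^{-J}$ and we are done. Otherwise, apply Theorem 4.1 with $\bar h=h^*_{n+1}$. Its failure probability is at most $0.1+10^{-4}$, and its last term is at most $\omega(s)^2$. By Lemma A.5 and (15), the sum over scales is $\lesssim\Phi(s)\log^5n$.

*Lower bound.* Constants now depend only on $\gamma_0$. We first find a window $s$ such that

$$\Psi_n\lesssim\Phi(s),\qquad\text{and either } s=n\ \text{ or }\ \omega(s+1)^2\ge\Phi(s)/2 .\tag{16}$$

If $\omega(1)^2>\Phi(1)$, take $s=1$ and use $\Psi_n\le5$ together with (7). Otherwise, take the largest $s$ with $\omega(s)^2\le\Phi(s)$. Then $\Psi_n\le2\Phi(s)$, and the second part of (16) follows from (7).

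Choose $\gamma\le1$ with $\varphi(\gamma,d(\gamma)/s)\ge\Phi(s)/2$, and put $d=\min\{d(\gamma),n\}$. Then $d\ge1$. We also have $\varphi(\gamma,d/s)\ge\Phi(s)/2$, because $\varphi(\gamma,y)=\gamma^2$ for $y\ge1$. By (7), $\gamma^2\ge\gamma_0^2/(8n)$. Set $\eta=\gamma/(100\sqrt n)$, so that $\eta^2\le10^{-4}\Phi(s)$ by (6).

The $2^d$ hypotheses that shatter $d$ points at scale $\gamma$ are $(3\gamma/2)$-separated on those points. Lemma A.4 gives a realized frame with gaps in $[\gamma,2]$ and order $D'$, where $D'+1\gtrsim d/\log^2n$. Sort the gaps into the $O(\log n)$ ranges $[2^i\gamma,2^{i+1}\gamma)$, and keep the triples in a most frequent range $[\gamma',2\gamma')$. There are two cases.

- If at least two triples remain, fix the sign of one and call its point $z_0$. This gives a $(\gamma',D,\eta)$-cube with $\gamma'\ge\gamma$ and $D\gtrsim d/\log^3n$.
- Otherwise $d\lesssim\log^3n$. We then use the cube from (A4), with $\gamma'=\gamma_0$ and $D=1$.

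In both cases, (6) yields $\varphi(\gamma',D/s)\gtrsim\Phi(s)/\log^3n$. Apply Proposition B.3 with

$$\varepsilon=\min\{10^{-5}\varphi(\gamma',D/s),\ \Phi(s)/100\}.$$

Let the observations at times $t>n-s$ follow $\mathbb P_\sigma$. Let the earlier observations follow an independent copy of $\mathbb P_{\sigma^0}$. Concatenating independent processes preserves (A1), and all covariate laws coincide. Assumption (A3) follows from (16), since $16\varepsilon+\eta^2\le\Phi(s)/2$.

The earlier observations do not depend on $\sigma$, so they only randomize the estimator. Hence

$$\mathcal M_n\ge\varepsilon/40\gtrsim\Psi_n/\log^3n .\qquad∎$$

### B.4 Proof of Theorem 3.4

Put $L=\lceil(6n^b)^{1/(1+b)}\rceil$, $M=1600L$ and $\theta=100\|w\|_1/M$. Under the law $P$, let $Z$ be uniform on $\{1,\dots,M\}$, and let $Y\in\{\pm2\}$ have conditional mean $\mathbf 1\{Z=1\}$. Weighted ERM selects a maximizer of

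$$G(z)=\sum_{t:Z_t=z}w_t(2Y_t-1).$$

If $G(z)>G(1)$ for some $z$, its excess risk is at least $1/M\gtrsim n^{-b/(1+b)}$. Call this event a failure.

Call a set of times *heavy* if its weights have a common sign and total absolute value at least $\theta$. Suppose that all times in a heavy set share one observation $(Z,Y)\sim P$. Suppose also that this observation is independent of the remaining ones, each of which has law $P$.

With probability $(1-1/M)/2$, we have $Z\ne1$ and $Y$ has the sign of the weights. The heavy set then contributes at least $3\theta$ to $G(Z)$ and nothing to $G(1)$. The absolute contributions of all other times to $G(Z)$ and $G(1)$ have total mean at most $10\|w\|_1/M=\theta/10$. They reach $3\theta$ with probability at most $1/30$. Failure therefore has probability at least $0.46$.

If some $|w_t|\ge\theta$, this argument applies to iid data and the heavy set $\{t\}$.

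Otherwise, note that the weights of one sign have total absolute value at least $\|w\|_1/2=8L\theta$. Scan their indices in time order, and close a group whenever its absolute weight reaches $\theta$. Each group has absolute weight below $2\theta$, so this produces at least $4L$ heavy sets. They lie in disjoint time intervals. At least $L$ of these intervals contain at most $\ell=n/L$ time points. Keep $L$ such groups.

Start from iid observations with law $P$. Independently for each kept group, with probability $q=\ell^{-b}/2$, replace all its observations by its first one. The marginals remain equal to $P$. Since $Lq\ge3$, some group is tied in this way with probability above $0.95$. Conditioning on which groups are tied, failure has probability at least $0.95\cdot0.46>1/3$.

It remains to check (A1). Both coefficients vanish at lags $i>\ell-1$. For smaller lags, at most one kept group has members on both sides of a given cut, and that group is iid with probability $1-q$. Thus $\beta(i)\le2q$ and $\rho(i)\le q$, while $2q=\ell^{-b}\le(1+i)^{-b}$.

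Finally, the class satisfies (A4) and has VC dimension one. The value of $\mathcal M_n$ follows from Theorem 3.1 and Corollary 5.1 with $p=0$ and $a=b$. ∎

## C Derivations for the applications

### C.1 Proof of Corollary 3.2

Monotonicity of $\bar\rho$ gives $\rho_\ell x_\ell\le\ell\rho_\ell y\le K_\rho y$. Together with (6), for $\gamma\le1$,

$$\min\{\gamma^2,y\}\le\varphi(\gamma,y)\le K_\rho\min\{\gamma^2,y\}.$$

Independent observations correspond to the budgets $\bar\beta(i)=\bar\rho(i)=\mathbf 1\{i=0\}$, for which $\Phi=\Phi_0$. Apply Theorem 3.1 to both pairs of budgets. ∎

### C.2 Proof of Corollary 3.3

Put $y=d/n$. By (6), $\Phi(n)\asymp\varphi(1,y)=\sup_\ell\rho_\ell x_\ell$.

For $\ell\le m$, we have $\ell y/2\le x_\ell\le\ell y$. For $\ell>m$, we have $\rho_\ell x_\ell\le\bar\rho(m)\bar\beta(m)\le my\,\bar\rho(m)$. Hence

$$\varphi(1,y)\le y\sum_{i<m}\bar\rho(i)\le\sum_{\ell\le m}\frac{2\rho_\ell x_\ell}\ell\le2\log(em)\,\varphi(1,y).$$

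Since $m\le n$, the claim follows from Theorem 3.1. ∎

### C.3 Proof of Corollary 5.1

Replacing $d(\gamma)$ by $\gamma^{-p}$ and allowing real $\ell\ge1$ changes $\Phi$ only by constant factors. After this change, $\Phi(s)$ is the supremum over $\gamma\le1$ and $\ell\ge1$ of

$$\min\Big\{\gamma^2,\ \ \ell^{-a-b},\ \ \gamma\ell^{-b},\ \ \frac{\ell^{1-a}\gamma^{-p}}s,\ \ \gamma\Big(\frac{\ell^{1-b}\gamma^{-p}}s\Big)^{1/2}\Big\}.$$

For $\varepsilon\in(0,1)$, write $\gamma=\varepsilon^g$ and $\ell=\varepsilon^{-l}$. The first three terms are at least $\varepsilon$ exactly on the polygon

$$0\le g\le\tfrac12,\qquad l\ge0,\qquad(a+b)\,l\le1,\qquad g+bl\le1 .$$

The last two terms are at least $\varepsilon$ exactly when $s\le\varepsilon^{-F(g,l)}$, where

$$F(g,l)=1+pg+l-\max\{al,\ bl+2g-1\}.$$

Thus $\Phi(s)\asymp s^{-1/\zeta}$, where $\zeta$ is the maximum of $F$ over the polygon.

*Case $a\ge b$.* The last constraint is redundant, and $F=1+pg+(1-a)l$. The maximum is attained at $g=1/2$ and $l\in\{0,1/(a+b)\}$. This gives the first two terms in the formula for $\zeta$. The third term is at most the second.

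*Case $a<b$.* The two expressions in the maximum agree on the segment from $(1/2,0)$ to $(a/(a+b),\,1/(a+b))$. On the side with smaller $g$, the function $F$ is nondecreasing in $g$, so its maximum there lies on the segment. The other side is a triangle with third vertex $(1/2,\,1/(2b))$, on which $F$ is affine. The values at the three vertices are

$$1+\frac p2,\qquad\frac{1+b+ap}{a+b},\qquad\frac{1+b}{2b}+\frac p2 .$$

This proves the formula for $\zeta$ and the entries of Table 1. Comparing its second and third terms with $1+p/2$ gives the stated criterion. The two drift formulas in Section 5 follow by minimizing $s^{-1/\zeta}+\omega(s)^2$ over $s\le n$. ∎
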